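# THRUST RELAXATION IN ASTEROID POWERED DESCENT VIA AN ELEMENTARY SPLICING ARGUMENT

Claude

*Autonomous unpublished manuscript*

This paper gives an elementary proof of the equivalence, stated by Pinson and Lu, between the fuel optimal asteroid descent problem and its slack variable relaxation. As in their statement, the flight time is fixed and there is no glide slope constraint. Controls are measurable, gravity is locally Lipschitz and the spin vector is continuously differentiable. The two problems are shown to have the same optimal cost, and to have the same solution whenever the relaxed problem has a unique solution. Every relaxed solution solves the original problem unless it burns propellant at the minimum rate throughout, and an example shows that this exception is necessary. The proof rests on splicing one polynomial into the trajectory. It uses neither the Minimum Principle nor multipliers.

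## INTRODUCTION

A lander whose engine cannot be shut down during descent has a positive lower bound on its thrust, and this bound makes trajectory design nonconvex. The usual remedy is to let a slack variable set the propellant flow and to require only that the thrust magnitude not exceed it. A proof is then needed that the relaxed optimum can be flown. For descent to a rotating asteroid with nonlinear gravity, this is Proposition 1 of Pinson and Lu.[1]

The relaxation was introduced for Mars landing by Açıkmeşe and Ploen[2] and was extended to a class of nonlinear systems by Blackmore, Açıkmeşe and Carson.[3] These proofs, like that of Reference 1, invoke the Minimum Principle and then argue that the velocity costate does not vanish. Reference 4 surveys the method.

A fixed flight time is a known obstacle, because for long flights that costate can vanish identically. For linear dynamics, Kunhippurayil, Harris and Jansson[5] recover a solution of the original problem by a bisection search, and Yang and Liu[6] obtain one by adding an auxiliary state. Luo, Echigo and Açıkmeşe[7] treat this long-horizon case for discrete-time linear systems. Reference 1 excludes a vanishing costate by using the condition that the Hamiltonian is zero. That condition is justified at the optimal flight time but not at an arbitrary fixed one, so the published proof has a gap.

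The proof given here covers every fixed flight time and has no costates. Wherever there is unused thrust, a short polynomial arc can be spliced in that raises the path and leaves a thrust margin. The highest relaxed path therefore has no unused thrust, and the margin can also be spent to save propellant. Only three textbook facts are needed: Lipschitz functions are differentiable almost everywhere (a.e.), the Arzelà–Ascoli theorem, and continuous dependence for differential equations (Gronwall's inequality).

Two ideas are borrowed from earlier studies. Selecting a relaxed solution that maximizes an integral is the integro-extremization method of the calculus of variations; see Zagatti.[8] The compactness argument is a simple case of Filippov's.[9] Computing thrust from a prescribed polynomial path is also standard in guidance. The contribution is their combination into a short proof for the nonlinear, variable mass problem.

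The next two sections state the problems and prove the equivalence. A further section examines flight at minimum thrust.

## ORIGINAL PROBLEM FORMULATION

Let $r=(r_x,r_y,r_z)$ be the position in the asteroid fixed frame, $m$ the mass and $T$ the thrust vector. Gravity and the effects of the spin vector $\omega(t)$ are collected in Eq. (1).

$$F(t,r,v)=\nabla U(r)-2\omega\times v-\dot\omega\times r-\omega\times(\omega\times r) \tag{1}$$

The spin vector is continuously differentiable. The gravitational acceleration $\nabla U$ is locally Lipschitz on its domain, an open set $\Omega\subset\mathbb R^3$ in which all paths lie. The triaxial ellipsoid model of Reference 1 qualifies with $\Omega=\mathbb R^3\setminus\{0\}$. Thus $F$ is continuous, and it is locally Lipschitz in $(r,v)$ uniformly in $t$. Nothing else about $F$ is used.

Problem P1 is to maximize $m(t_f)$, for a given $t_f>0$, subject to Eq. (2) through Eq. (4).

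$$\ddot r=\frac{T}{m}+F(t,r,\dot r),\qquad m\ge m_{dry} \tag{2}$$

$$(r,\dot r,m)(0)=(r_0,v_0,m_{wet}),\qquad (r,\dot r)(t_f)=(r_f,v_f) \tag{3}$$

$$\dot m=-\frac{\|T\|}{v_{ex}},\qquad T_{min}\le\|T\|\le T_{max} \tag{4}$$

The constants $m_{dry}$, $v_{ex}$ and $T_{min}\le T_{max}$ are positive. Controls are measurable, and relations involving them hold a.e. The glide slope constraint is omitted, exactly as in Proposition 1 of Reference 1.

## RELAXATION OF THE PROBLEM

Problem P2 has the additional control $T_m$ and replaces Eq. (4) by Eq. (5).

$$\dot m=-\frac{T_m}{v_{ex}},\qquad \|T\|\le T_m,\qquad T_{min}\le T_m\le T_{max} \tag{5}$$

A trajectory is called *tight* if $\|T\|=T_m$ a.e. A *solution* is an optimal feasible trajectory.

**Proposition 1:** Under the assumptions above, the following hold for every fixed $t_f$.

**(a)** The feasible trajectories of P1 are exactly the tight feasible trajectories of P2.

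**(b)** For every feasible trajectory of P2 there is a tight feasible trajectory with the same final mass.

**(c)** Every solution of P2 is tight, unless it has $T_m=T_{min}$ a.e.

Consequently, P1 and P2 have the same optimal cost, one has a solution if and only if the other does, and the solutions of P1 are exactly the tight solutions of P2. If P2 has a unique solution, it is the unique solution of P1. If the optimal propellant usage exceeds $T_{min}t_f/v_{ex}$, the two problems have the same set of solutions.

Reference 1 asserts part (a) and that "the solution" of P2 is that of P1. If this phrase presumes uniqueness, or means that the problems share a solution, the assertion is contained in Proposition 1. If it means that *every* solution of P2 is tight, it is false, and part (c) is the correction. The counterexample is in the next section.

**Proof:** Part (a) follows by setting $T_m=\|T\|$. For the rest, observe that the path and the mass determine the controls.

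$$T=m\,\big(\ddot r-F(t,r,\dot r)\big),\qquad T_m=-v_{ex}\dot m \tag{6}$$

Call $(r,m)$ an *arc* on a compact interval $I$ if $\dot r$ and $m$ are Lipschitz, $m\ge m_{dry}$, and the controls in Eq. (6) satisfy Eq. (5). The feasible trajectories of P2 are the arcs on $[0,t_f]$ that satisfy Eq. (3). Arcs can be joined wherever their values of $(r,\dot r,m)$ agree.

**Step 1: The splice.** *An arc on $I$ that is not tight can be changed on an interior subinterval $[a,b]$ to give an arc on $I$ with two properties. On $[a,b]$ its controls are continuous and satisfy $\|T\|<T_m$. Its value of $\int_I r_z\,dt$ is larger than before.*

The inequality $\|T\|<T_m$ holds on a set of positive measure. Hence there is an interior time $a$ at which $\dot r$ and $m$ are differentiable and

$$\gamma=\frac{T_m(a)}{m(a)}-\big\|\ddot r(a)-F(a,r(a),\dot r(a))\big\|>0. \tag{7}$$

Put $b=a+h$ and $s=(t-a)/h$. All limits in this step are as $h\to0^+$ and are uniform for $t\in[a,b]$.

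Let $c$ be the cubic with the same position and velocity as $r$ at $a$ and $b$. Its acceleration is

$$\ddot c=(6-12s)\,\frac{r(b)-r(a)-h\dot r(a)}{h^2}+(6s-2)\,\frac{\dot r(b)-\dot r(a)}{h}. \tag{8}$$

The two quotients tend to $\ddot r(a)/2$ and $\ddot r(a)$, so $\ddot c=\ddot r(a)+o(1)$. Both $c$ and $r$ are therefore within $o(h^2)$ of the quadratic Taylor polynomial of $r$ at $a$, and $c-r=o(h^2)$.

With $e_z$ the unit vector along the $z$ axis, replace the arc on $[a,b]$ by

$$\bar r=c+\frac{\gamma}{4}\,h^2s^2(1-s)^2\,e_z,\qquad \bar m=(1-s)\,m(a)+s\,m(b). \tag{9}$$

Position, velocity and mass are unchanged at $a$ and $b$, and $\bar m\ge m_{dry}$. The new slack variable $\bar T_m$ is the average of $T_m$ over $[a,b]$, so it lies in $[T_{min},T_{max}]$ and tends to $T_m(a)$. Also, $(\bar r,\dot{\bar r},\bar m)$ tends to $(r,\dot r,m)(a)$, so $\bar r$ lies in $\Omega$ for small $h$.

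The second derivative of $s^2(1-s)^2$ has magnitude at most 2 on $[0,1]$, so the added term changes the acceleration by at most $\gamma/2$. Its integral over $[a,b]$ is $(\gamma h^3/120)\,e_z$. Therefore

$$\frac{\bar T_m}{\bar m}-\big\|\ddot{\bar r}-F(t,\bar r,\dot{\bar r})\big\|\ge\frac{\gamma}{2}-o(1),\qquad \int_a^b(\bar r_z-r_z)\,dt=\frac{\gamma h^3}{120}+o(h^3). \tag{10}$$

Both quantities are positive for small $h$, which proves the claim.

**Step 2: The highest arc is tight.** Take a feasible trajectory of P2. Choose $\delta>0$ so that the closed $\delta$-neighborhood $N$ of its curve $(r,\dot r)$ lies in $\Omega\times\mathbb R^3$. The function $F$ is bounded on $[0,t_f]\times N$, and $\|T\|/m\le T_{max}/m_{dry}$. Hence there is a constant $L>0$ that bounds the speed of $(r,\dot r)$ along any arc while it is in $N$. Divide $[0,t_f]$ into finitely many intervals shorter than $\delta/L$.

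On one such interval $I$, let $K$ be the set of arcs whose values of $(r,\dot r,m)$ at both ends agree with the given trajectory. This set is nonempty. Its members have too little time to leave $N$, so their triples $(r,\dot r,m)$ are uniformly bounded and have a common Lipschitz constant.

The constraints in Eq. (5) are equivalent to the following inequalities for all $t_1<t_2$ in $I$. The first is the rocket equation in inequality form.

$$\begin{gathered}\Big\|\dot r(t_2)-\dot r(t_1)-\int_{t_1}^{t_2}F(t,r,\dot r)\,dt\Big\|\le v_{ex}\ln\frac{m(t_1)}{m(t_2)}\\ T_{min}\le v_{ex}\,\frac{m(t_1)-m(t_2)}{t_2-t_1}\le T_{max}\end{gathered} \tag{11}$$

To obtain them, integrate $\|T\|/m\le T_m/m$ and the bounds on $T_m$. To reverse the implication, divide the first by $t_2-t_1$ and let $t_2\to t_1$ in both.

Eq. (11) is preserved under uniform limits of $(r,\dot r,m)$, so $K$ is compact by the Arzelà–Ascoli theorem. Some arc in $K$ therefore maximizes $\int_I r_z\,dt$. By Step 1, that arc is tight. Joining these arcs over all the intervals proves (b).

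**Step 3: A margin saves propellant.** Take a feasible trajectory of P2 that is not tight and has $\int_0^{t_f}(T_m-T_{min})\,dt>0$. It must be shown not to be optimal.

Apply Step 1, and use the same letters for the spliced trajectory. The final mass is unchanged, and hence so is this integral. For $0<\varepsilon<1$, throttle down as in Eq. (12).

$$T_m^\varepsilon=T_m-\varepsilon\,(T_m-T_{min}),\qquad m^\varepsilon(t)=m(t)+\frac{\varepsilon}{v_{ex}}\int_0^t(T_m-T_{min})\,d\tau \tag{12}$$

Outside $[a,b]$, use the thrust $(T_m^\varepsilon/T_m)\,T$, which satisfies Eq. (5) with slack variable $T_m^\varepsilon$. Integrate Eq. (2) forward from $(r_0,v_0)$ on $[0,a]$, and backward from $(r_f,v_f)$ on $[b,t_f]$. The thrust acceleration has changed uniformly by $O(\varepsilon)$. By Gronwall's inequality, both pieces exist for small $\varepsilon$, and their positions and velocities have changed by $O(\varepsilon)$.

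On $[a,b]$, add to $r$ the cubic that makes position and velocity match these two pieces. The interval is fixed, so this cubic and its first two derivatives are $O(\varepsilon)$. The controls in Eq. (6) then change by $O(\varepsilon)$ on $[a,b]$. Since $T_m-\|T\|$ had a positive minimum there, Eq. (5) still holds for small $\varepsilon$. The new trajectory is feasible and has $m^\varepsilon(t_f)>m(t_f)$, which proves (c).

Finally, (a) and (b) show that the two problems attain the same final masses, so a tight trajectory is optimal for one exactly when it is optimal for the other. Applied to a solution of P2, part (b) gives a tight solution, which is the same one if the solution is unique. The last assertion follows from (c), because $T_m=T_{min}$ a.e. uses exactly $T_{min}t_f/v_{ex}$ of propellant. ∎

## ANALYSIS OF THE MINIMUM THRUST CASE

The exception in part (c) occurs for the vehicle of Reference 1, which has $m_{wet}=1400$ kg, $m_{dry}=1000$ kg, $T_{min}=20$ N and a specific impulse of 225 s. Let the asteroid spin steadily about the $z$ axis, with Newtonian gravity and gravitational parameter $\mu=100\ \mathrm{m^3/s^2}$. Consider the rest-to-rest polar descent in Eq. (13), with distances in meters.

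$$r(t)=\big(1250-3000s^2+2000s^3\big)\,e_z,\qquad s=t/t_f,\qquad t_f=1000\ \mathrm{s} \tag{13}$$

The rotational terms vanish on the axis. Along this path $\|\ddot r\|\le0.006\ \mathrm{m/s^2}$ and $\|\nabla U\|\le0.0016\ \mathrm{m/s^2}$, so the required thrust is always below 11 N. With $T_m=20$ N the trajectory is feasible for P2 and uses about 9.1 kg of propellant. No feasible trajectory of this duration uses less, so it solves P2. It nevertheless violates the lower thrust bound of P1 at every instant. Part (b) supplies a different solution that respects the bound.

The exception disappears at the optimal flight time, which is the case addressed by the zero Hamiltonian argument of Reference 1. The same splice proves this.

**Proposition 2:** Under the assumptions of Proposition 1, suppose that no shorter flight time gives a smaller optimal propellant usage in P2. Then every solution of P2 is tight.

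**Proof:** By part (c), a solution that is not tight has $T_m=T_{min}$ a.e., and this remains true after the splice of Step 1. Keep $T_m=T_{min}$ and the piece on $[0,a]$, but shorten the flight to $t_f-\varepsilon$.

On $[b-\varepsilon,t_f-\varepsilon]$, use the thrust $T(t+\varepsilon)$ and integrate backward from $(r_f,v_f)$. After a shift of time, this is the old equation on $[b,t_f]$ with $m(t-\varepsilon)$ and $F(t-\varepsilon,\cdot,\cdot)$ in place of $m(t)$ and $F(t,\cdot,\cdot)$. By continuous dependence, the new position and velocity at $b-\varepsilon$ tend to $(r,\dot r)(b)$ as $\varepsilon\to0$. The old ones at $b-\varepsilon$ have the same limit.

As in Step 3, a small cubic correction on $[a,b-\varepsilon]$ closes the gap within the thrust margin. The shorter flight is feasible and uses less propellant, which is a contradiction. ∎

## CONCLUSION

For fixed-time descent with measurable controls, locally Lipschitz gravity, continuously differentiable spin and no glide slope constraint, the slack variable relaxation preserves the optimal cost. If the relaxed problem has a solution, it has one that solves the original problem. All of its solutions do so when the optimal propellant usage exceeds that of a minimum thrust burn, or when the flight time is optimal. In the remaining case part (b) guarantees that a tight solution exists, but a computed solution may not be tight and should be checked before it is flown.
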